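\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\title{Ergodic Layered Erasure and Gaussian Interference Channels:
The Best Case over Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-user interference channels with stationary ergodic fading are studied when only the receivers know the fading states. Their capacity region depends on the memory of the fading. For every pair of single-use fading distributions at the two receivers, the largest capacity region that any choice of memory can produce is determined. The result is a polygon given by a linear program. It is exact for the layered erasure model, and is within one bit per user for the Gaussian model with finite link capacities. The polygon is an outer bound for all stationary ergodic fading. It is attained, to the same accuracy, in three cases: i) a class of quasi-periodic processes that realizes every pair of distributions, ii) generic ergodic fading in the sense of Baire, if the links are independent and the cross links are two-valued, and iii) one-sided channels with independent links, memoryless direct links and a two-valued cross link, in the limit of slow switching.
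\end{abstract}

\section{Introduction}

Without fading, the capacity region of the two-user interference channel (IFC) is known exactly for the binary expansion deterministic model \cite{EC,BT} and to within one bit per user for the Gaussian model \cite{ETW}. Much less is known when the links fade and only the receivers have channel state information (CSI). For a single link or a multiple-access channel (MAC) of this kind, the ergodic capacity is a function of the fading distribution in one channel use. It is natural to ask how much this distribution says about an IFC.

Aggarwal, Sankar, Calderbank and Poor \cite{ASCP} carried the layered erasure model of Tse and Yates \cite{TY} over to the ergodic one-sided IFC. They gave outer bounds in terms of the single-use distribution, and found several classes of distributions for which these yield the sum capacity. Later work concentrates on fading that is independent and identically distributed (i.i.d.) in time. For such fading with independent links, Zhu and Guo \cite{ZG} found the capacity region of the one-sided layered erasure IFC, and that of its Gaussian counterpart to within 12.772 bits per user. For two-sided IFCs, bounds that are tight in some regimes appear in \cite{VMAZ} for one layer and in \cite{ZS} for several. Gaussian approximations whose gap depends on the family of fading distributions appear in \cite{SKD}.

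The i.i.d.\ assumption is a real restriction. Jafar \cite{Jafar} showed that links with different coherence patterns allow interference alignment without transmit CSI. A similar effect is present in the simplest one-sided IFC. Suppose a codeword of rate $1/2$ spans a period in which the direct link erases half of the bits and the cross link is constant. The intended receiver decodes it. The other receiver loses half of its dimensions if the cross link is on, and none otherwise. An i.i.d.\ cross link that is on half of the time would cost twice as much on average.

In this paper we determine the full extent of this gain for two-sided IFCs. Given the single-use distribution of the fading state at each receiver, we define a polygon $\cR$ and prove two statements. First, $\cR$ contains the capacity region for every stationary ergodic fading with these distributions. Second, an explicit ergodic fading with these distributions attains $\cR$, exactly in the layered erasure model and to within one bit per user in the Gaussian model with finite link capacities. Thus $\cR$ is, to this accuracy, the best outer bound that can be expressed through the two distributions. The one-bit gap does not depend on them.

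The process that attains $\cR$ for arbitrary distributions has a special structure. If the links are independent and the cross links take two values, however, we show that generic ergodic fading attains $\cR$. For instance, take four independent binary links, each on with probability $p\le1/2$. Generically, both users then achieve their interference-free capacity without transmit CSI. At the other extreme, i.i.d.\ fading is always the worst case. We do not determine the capacity region of every individual process.

The outer bound combines genie arguments of the kind used in \cite{EC,ETW} with a Shearer-type inequality \cite{MT}. The code uses one superposition layer per cross-link level, as in the compound IFC of \cite{RPV}. It confines codewords to slots on which a link does not change, as in \cite{Jafar} and, for secrecy, in \cite{GLE}. Its analysis starts from a minimum over decoded subsets like that of \cite{BEK}. The new steps are to give each layer its own block length, to make the blocks of the two users transversal, and to prove that the resulting minimum over exponentially many subsets reduces to a single-letter one.

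Section~\ref{S2} describes the models and the polygon $\cR$. Section~\ref{S3} analyzes the MAC seen by one receiver when the channel uses form an array. Section~\ref{S4} proves the outer bound and uses the array result to show when it is tight. Section~\ref{S5} concludes.

\section{Channel Model and Preliminaries}\label{S2}

Let $k\in\{1,2\}$ index the users, and let $k'=3-k$ be the user that interferes at receiver $k$. Logarithms are binary. We write $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$, $[m]=\{1,\dots,m\}$ and $\Fb_N(l)=\Pr[N\ge l]$.

In the \emph{layered erasure IFC}, the input $X_k\in\mathbb{F}_2^q$ consists of $q$ layers, layer 1 being the most significant bit, and
\begin{equation}
Y_k=\mathbf{S}^{q-N_{kk}}X_k\oplus\mathbf{S}^{q-N_{kk'}}X_{k'} .
\end{equation}
Here $\mathbf{S}$ is the downward shift matrix. The state of receiver $k$ is $G_k=(N_{kk},N_{kk'})\in\{0,\dots,q\}^2$.

In the \emph{Gaussian IFC},
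\begin{equation}
Y_k=H_{kk}X_k+H_{kk'}X_{k'}+Z_k ,
\end{equation}
where the noise is i.i.d.\ $\mathcal{CN}(0,1)$ and codewords have average power at most one. The state is $G_k=(H_{kk},H_{kk'})$, and we assume $\E\log(1+|H_{kj}|^2)<\infty$ for all links. For an integer $q\ge1$, put
\begin{equation}
N_{kk'}=q\wedge\lfloor|H_{kk'}|^2\rfloor,\qquad
\sigma_k^2=1+\frac{|H_{kk'}|^2}{1+N_{kk'}},
\end{equation}
and $\delta_k=\E\log\sigma_k^2$. As $q$ grows, $\sigma_k^2$ decreases to a limit smaller than 2. By dominated convergence we can, and do, fix $q$ so that $\delta_1,\delta_2<1$. In the layered erasure model we set $\sigma_k=1$ and $\delta_k=0$.

In both models, $\{G_k(t)\}$ is a stationary ergodic process, independent of the messages and the noise, and known to receiver $k$. The transmitters know the laws of the two processes but not their realizations. The capacity region $\cC$ depends only on these two laws, so we do not prescribe any dependence between the receivers. We denote the distribution of $G_k(t)$ by $\mu_k$. The two links into a receiver may be dependent. The IFC is \emph{one-sided} if $N_{12}=0$ in the first model or $H_{12}=0$ in the second.

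For $s,u\in\{0,\dots,q\}$ define, in the two models respectively,
\begin{align}
g_k(s,u)&=\max(N_{kk}-s,\;N_{kk'}-u,\;0),\\
g_k(s,u)&=\log\Big(1+\frac{|H_{kk}|^2}{1+s}+\frac{|H_{kk'}|^2}{1+(u\wedge N_{kk'})}\Big).
\end{align}
Given numbers $\alpha_{k,l}\ge0$, $l\in[q]$, let $A_k(s)=\sum_{l\le s}\alpha_{k,l}$ and
\begin{multline}
\varphi_k(s,u)=A_k(s)+A_{k'}(u\wedge N_{kk'})\\
-A_{k'}(N_{kk'})+g_k(s,u).
\end{multline}
This is a function of the state, written $\varphi_k(s,u;G_k)$ when needed. It depends on $u$ only through $u\wedge N_{kk'}$.

\begin{definition}
The region $\cR=\cR(\mu_1,\mu_2)$ consists of the nonnegative pairs $(R_1,R_2)$ for which some $\alpha\ge0$ satisfies $R_k\le\E\varphi_k(s,u)$, that is,
\begin{equation}\label{region}
R_k+\sum_{l>u}\Fb_{N_{kk'}}(l)\,\alpha_{k',l}\le\sum_{l\le s}\alpha_{k,l}+\E g_k(s,u),
\end{equation}
for $k=1,2$ and all $s,u\in\{0,\dots,q\}$. The fading \emph{attains} $\cR$ if $((R_1-\delta_1)^+,(R_2-\delta_2)^+)\in\cC$ for all $(R_1,R_2)\in\cR$.
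\end{definition}

Being a bounded projection of a polyhedron, $\cR$ is a closed polygon. One may think of $\alpha_{k,l}$ as the information carried by layer $l$ of user $k$.

By an \emph{input on $T$ slots} we mean a pair $X_1^T,X_2^T$ that is conditionally independent given a variable $Q$, all three being independent of the states and the noise. In the Gaussian model the average powers must be at most one. Let $\iota_k(\mathbf{g})$ denote $I(X_k^T;Y_k^T|Q)$ when the states of receiver $k$ are fixed at $\mathbf{g}$. The next lemma is the standard multi-letter formula \cite{Ahl}.

\begin{lemma}\label{multi}
The region $\cC$ is convex. It is the closure of the set of nonnegative pairs with $R_k\le\E\iota_k(G_k^T)/T$, $k=1,2$, for some $T$ and some input on $T$ slots.
\end{lemma}

\begin{proof}
Time sharing gives convexity and Fano's inequality gives the converse. For achievability, use i.i.d.\ random coding over super-letters of length $T$, with coded time sharing $Q$, and treat interference as noise. The super-letter states need not be ergodic. Following \cite[Sec.~9.8]{Gal}, split the codeword into $T$ equal segments separated by single idle slots. Super-letters then start equally often in each residue class modulo $T$. By the mean ergodic theorem, the normalized information densities converge in probability to their means.
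\end{proof}

We use two further facts. First, suppose disjoint groups of slots carry independent copies of an input and the other slots are idle. Then the mutual informations of the groups add. The grouping may be random, as part of $Q$.

Second, for a fixed input, $\E\iota_k$ is \emph{weakly continuous} in the law of the state vector, among laws whose marginals all equal $\mu_k$. This is clear for finite state sets. In the Gaussian model $\iota_k$ is a difference of two mutual informations of linear Gaussian channels, so it is continuous in the gains \cite{PV}. It is at most $\sum_t\log(1+T|H_{kk}(t)|^2)$, so it is uniformly integrable.

\begin{lemma}\label{worst}
For every stationary ergodic fading, $\cC$ contains the capacity region for i.i.d.\ fading with the same $\mu_1,\mu_2$.
\end{lemma}

\begin{proof}
Take an input on $n$ slots, and split $T$ slots into $n$-tuples by a uniformly random permutation. Given the states, each tuple is a sample without replacement from their empirical distribution, which tends to $\mu_k$ as $T\to\infty$. So the law of a tuple tends to $\mu_k^n$. Apply weak continuity and Lemma~\ref{multi}.
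\end{proof}

\section{Layered Fading MAC on an Array}\label{S3}

Fix $m\ge2$ and index $n=m^{2q}$ channel uses by
\[
x=(x_{1,1},\dots,x_{1,q};\,x_{2,1},\dots,x_{2,q})\in\Omega=[m]^{2q}.
\]
For $l\in[q]$, an \emph{$l$-block of user $k$} is a subset of $\Omega$ obtained by fixing all coordinates except $x_{k,l},\dots,x_{k,q}$. Its \emph{ancestors} are the larger blocks of user $k$ that contain it. The total number $B$ of blocks is at most $2n\sum_{i\ge1}m^{-i}\le4n/m$.

\emph{Array fading} at receiver $k$ is generated as follows. Each $l$-block of user $k'$ gets an independent coin with success probability
\begin{equation}\label{coin}
p_{k,l}=\Fb_{N_{kk'}}(l)/\Fb_{N_{kk'}}(l-1),
\end{equation}
where $0/0=0$. Read the coins of the blocks containing $x$ in the order $l=1,\dots,q$, and let $N_{kk'}(x)$ be the number of initial successes. Given all the coins, draw the states $G_k(x)$ independently from $\mu_k$ conditioned on these values of $N_{kk'}$. Each $G_k(x)$ then has law $\mu_k$, and $\{x:N_{kk'}(x)\ge l\}$ is a union of $l$-blocks of user $k'$.

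\begin{theorem}\label{array}
For every $\alpha\ge0$ there are inputs on $\Omega$, one for each $m$, such that under array fading, for $k=1,2$,
\begin{equation}
\liminf_{m\to\infty}\frac1n\E\iota_k\ge\min_{s,u}\E\varphi_k(s,u)-\delta_k .
\end{equation}
\end{theorem}

\begin{proof}
Each $l$-block $\beta$ of user $k$ carries an independent uniform index with $\lceil2^{\alpha_{k,l}|\beta|}\rceil$ values. Its entropy $r_\beta$ lies between $\alpha_{k,l}|\beta|$ and $\alpha_{k,l}|\beta|+1$. For each joint value of the indices of $\beta$ and its ancestors, draw an independent codeword of $|\beta|$ i.i.d.\ symbols. The selected codeword forms layer $l$ of user $k$ on $\beta$. Let $Q$ be the collection of all codebooks.

In the layered erasure model the symbols are uniform bits. In the Gaussian model they are $\mathcal{CN}(0,\frac1l-\frac1{l+1})$. There we add a layer $q+1$ of i.i.d.\ $\mathcal{CN}(0,\frac1{q+1})$ symbols, independent of everything else, and let $X_k$ be the sum of the layers. The layers $l>s$ then have total power $1/(1+s)$.

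By symmetry we treat receiver 1. We write $N=N_{12}$ and drop the subscript from $Y,G,g,\varphi,\sigma$.

\emph{Step 1: A bound for fixed states.} Fix the coins and the states. Call a block \emph{active} if it belongs to user 1, or if it is an $l$-block of user 2 on which $N\ge l$. Ancestors of active blocks are active. Let $Q_a$ be the codebooks of the active blocks. Let $W_1$ consist of the indices of user 1 and, in the Gaussian model, its layer $q+1$. Let $W_2$ consist of the active indices of user 2, and put $W=(W_1,W_2)$. Since $W_1$ is independent of $Q$,
\begin{align}
\iota_1&=I(W_1;Y|Q)\ge I(W_1;Y|Q_a)\nonumber\\
&\ge I(W;Y|Q_a)-\sum_xA_2(N(x))-B,\label{split}
\end{align}
where the subtracted terms bound $H(W_2)$.

Let $U$ be the layer symbols determined by $(W,Q_a)$. The remaining layers of user 2 are independent of $(W,Q_a)$. In the layered erasure model they are erased. In the Gaussian model they combine with $Z_1$ into independent Gaussian noise of variance $\sigma^2(x)$. So $Y$ is the output of a memoryless MAC $p(y|U)$, and
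\begin{equation}\label{ratio}
I(W;Y|Q_a)=-\E\log\E_{W'}\frac{p(Y|U')}{p(Y|U)} .
\end{equation}
Here $W'$ is an independent copy of $W$, and $U'$ is determined by $(W',Q_a)$.

Call a set $D$ of active blocks \emph{closed} if it contains every active block that has an ancestor in $D$. Let $D^c$ be the other active blocks, $U_{D^c}$ their symbols, and $r(D^c)=\sum_{\beta\in D^c}r_\beta$. Consider the active blocks for which $W$ and $W'$ differ in the index of the block or of an ancestor. They form a closed set. Given $W$, this set equals $D$ with probability at most $2^{-r(D^c)}$. In that case $U'_{D^c}=U_{D^c}$, and the other symbols of $U'$ are fresh draws, independent of $(W,U,Y)$.

Condition on $(W,U,Y)$ in \eqref{ratio}, and apply Jensen's inequality to the codewords not selected by $W$. This gives
\begin{equation}\label{sumD}
I(W;Y|Q_a)\ge-\E\log\sum_{D\text{ closed}}2^{-r(D^c)-i_D},
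\end{equation}
where $i_D=\log[p(Y|U)/p(Y|U_{D^c})]$.

Let $s_D(x)$ and $u_D(x)$ count the blocks of users 1 and 2 in $D^c$ that contain $x$. At $x$, $U_{D^c}$ consists of the top $s_D(x)$ layers of user 1 and the top $u_D(x)\le N(x)$ layers of user 2. Hence
\begin{equation}\label{rD}
r(D^c)\ge\sum_x\big[A_1(s_D(x))+A_2(u_D(x))\big].
\end{equation}
Put
\[
J_D=\sum_x\big[g(s_D(x),u_D(x);G(x))-\log\sigma^2(x)\big].
\]
In the layered erasure model, given $U_{D^c}$, the lowest $g(s_D(x),u_D(x);G(x))$ bits of $Y(x)$ are uniform, independently over $x$, and the rest are fixed. So $i_D=J_D$.

In the Gaussian model, $(i_D-J_D)/\log e$ is a sum over $x$ of independent terms $|\xi|^2-|\zeta|^2$. Here $\xi$ and $\zeta$ are the residuals of $Y(x)$ given $U_{D^c}$ and given $U$, scaled to unit variance. They are jointly circular Gaussian. If their correlation is $\kappa$ and $0<\rho<1$, then
\[
\E e^{-\rho(|\xi|^2-|\zeta|^2)}=\frac1{1-\rho^2(1-|\kappa|^2)} .
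\]
In both models, therefore, $\E2^{-\rho i_D}\le2^{-\rho J_D}(1-\rho^2)^{-n}$.

There are at most $2^B$ closed sets. Using $(\sum z_D)^\rho\le\sum z_D^\rho$ and Jensen's inequality in \eqref{sumD}, we get
\[
I(W;Y|Q_a)\ge\min_D[r(D^c)+J_D]-\frac{B-n\log(1-\rho^2)}{\rho}.
\]
Take $\rho=m^{-1/2}$. With \eqref{split} and \eqref{rD}, this yields
\begin{multline}\label{fixed}
\iota_1\ge\min_D\sum_x\varphi(s_D(x),u_D(x);G(x))\\
-\sum_x\log\sigma^2(x)-\frac{10n}{\sqrt m}.
\end{multline}
The second sum has mean $n\delta_1$. The minimizing $D$ depends on all the states, and it remains to show that this dependence is harmless.

\emph{Step 2: Centering.} Let $R=\min_{s,u}\E\varphi(s,u)$, and let $N^*$ be the largest value that $N$ takes with positive probability. For $0\le s\le q$ and $0\le l\le N^*$, define functions of the state by
\[
\chi_{s,l}=\varphi(s,l)-R-\big(\E\varphi(s,l)-R\big)\frac{1_{N=N^*}}{\Pr[N=N^*]}
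\]
and $\psi_{s,l}=\chi_{s,l}-\chi_{s,l-1}$, with $\chi_{s,-1}=0$. Each $\psi_{s,l}$ has mean zero. It vanishes when $N<l$, because $\varphi(s,u)$ depends on $u$ only through $u\wedge N$. Moreover, $\varphi(s,u)\ge R+\chi_{s,u}=R+\sum_{l\le u}\psi_{s,l}$ for $u\le N^*$. So the first sum in \eqref{fixed} is at least $nR+\sum_{s,l}\Delta_{s,l}(D)$, where
\begin{equation}\label{Delta}
\Delta_{s,l}(D)=\sum_x1_{s_D(x)=s}\,1_{u_D(x)\ge l}\,\psi_{s,l}(G(x)).
\end{equation}

\emph{Step 3: Decoupling.} It suffices to prove that, for each $s$ and $l$, $\E\max_D|\Delta_{s,l}(D)|=o(n)$. The function $\psi=\psi_{s,l}$ can be approximated in $L^1(\mu_1)$ by bounded functions that have mean zero and vanish when $N<l$. An $L^1$ error of $\epsilon$ changes the expectation by at most $n\epsilon$. After scaling, we may therefore assume $|\psi|\le1$.

The first indicator in \eqref{Delta} does not depend on $x_{1,q}$, since that coordinate is free in every block of user 1. For $l=0$ the second indicator is 1. The states along a line in direction $x_{1,q}$ are i.i.d., so the sum of $\psi$ along it has expected modulus at most $\sqrt m$. The total is at most $n/\sqrt m$.

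Now let $l\ge1$. The second indicator says that the $l$-block of user 2 containing $x$ lies in $D^c$, so it does not depend on $x_{2,l}$. Fix all coordinates except $i=x_{1,q}$ and $j=x_{2,l}$, and let $\Psi$ be the resulting $m\times m$ matrix of values $\psi(G(x))$. For every $D$, this slice contributes $v^{\mathsf T}\Psi w$ to \eqref{Delta}, for some $v,w\in\{0,1\}^m$. The contribution is thus at most $m\|\Psi\|$ in modulus, where $\|\cdot\|$ is the operator norm.

Condition on the coins of levels $1,\dots,l$. Distinct entries of $\Psi$ lie in distinct $l'$-blocks of user 2 for every $l'>l$, so the entries are conditionally independent. Each entry either is zero, or is $\psi$ evaluated at a state with law $\mu_1(\cdot\,|N\ge l)$. In both cases it has conditional mean zero. Consequently
\[
\E\|\Psi\|^4\le\sum_{i,i',j,j'}\E[\Psi_{ij}\Psi_{i'j}\Psi_{i'j'}\Psi_{ij'}]\le2m^3,
\]
since only terms with $i=i'$ or $j=j'$ survive. Summing over the $n/m^2$ slices gives $\E\max_D|\Delta_{s,l}(D)|\le n(2/m)^{1/4}$.
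\end{proof}

\section{Ergodic Fading IFC with Memory}\label{S4}

\subsection{Outer Bounds}

\begin{theorem}\label{outer}
In both models, $\cC\subseteq\cR(\mu_1,\mu_2)$ for every stationary ergodic fading with distributions $\mu_1,\mu_2$.
\end{theorem}

\begin{proof}
Let $X_1^T,X_2^T$ be the independent codewords of a code. By Fano's inequality, it suffices to show that the pair $I(X_k^T;Y_k^T|G_k^T)/T$, $k=1,2$, lies in $\cR$.

In the layered erasure model, let $V_k(l,t)$ be bit $l$ of $X_k(t)$. In the Gaussian model, let $V_k(l,t)$ be $X_k(t)$ plus $\mathcal{CN}(0,1)$ noise, drawn independently for each $(k,l,t)$. For $\mathcal{A}\subseteq[q]\times[T]$, put $f_k(\mathcal{A})=I(X_k^T;V_k(\mathcal{A}))$. The $V_k(l,t)$ are conditionally independent given $X_k^T$, so $f_k$ is submodular.

Order $[q]\times[T]$ by $l$ first and then by $t$. Let $d_k(l,t)\ge0$ be the increase in $f_k$ when $(l,t)$ is added to the set of all its predecessors. We choose
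\[
\alpha_{k,l}=\frac1T\sum_td_k(l,t).
\]

Consider receiver 1. Fix $s$, $u$ and the states, and let
\begin{align*}
\mathcal{A}&=\{(l,t):l\le s\},\\
\mathcal{B}&=\{(l,t):l\le N_{12}(t)\},\\
\mathcal{B}_u&=\{(l,t):l\le u\wedge N_{12}(t)\}.
\end{align*}
We have $I(X_2^T;Y_1^T|X_1^T)\ge f_2(\mathcal{B})$. This is an equality in the layered erasure model. In the Gaussian model it holds because $N_{12}$ observations of unit signal-to-noise ratio are equivalent to one of ratio $N_{12}\le|H_{12}|^2$. Revealing $V_1(\mathcal{A})$ and $V_2(\mathcal{B}_u)$ to the receiver, we obtain
\begin{align}
I(X_1^T;Y_1^T)&\le I(X_1^T,X_2^T;Y_1^T)-f_2(\mathcal{B})\nonumber\\
&\le f_1(\mathcal{A})-[f_2(\mathcal{B})-f_2(\mathcal{B}_u)]\nonumber\\
&\quad+I(X_1^T,X_2^T;Y_1^T|V_1(\mathcal{A}),V_2(\mathcal{B}_u)).\label{genie}
\end{align}

The first term equals $TA_1(s)$. For the second, add the elements of $\mathcal{B}\setminus\mathcal{B}_u$ to $\mathcal{B}_u$ in increasing order. Each is added to a subset of its predecessors, so submodularity gives
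\[
f_2(\mathcal{B})-f_2(\mathcal{B}_u)\ge\sum_{l>u}\sum_t1_{N_{12}(t)\ge l}\,d_2(l,t).
\]
The $d_2(l,t)$ do not depend on the states. Hence the right side has mean $T\sum_{l>u}\Fb_{N_{12}}(l)\alpha_{2,l}$, whatever the memory.

The last term in \eqref{genie} has mean at most $T\,\E g_1(s,u)$. In the layered erasure model, at most $g_1(s,u;G_1(t))$ bits of $Y_1(t)$ remain unknown. In the Gaussian model, the best affine estimate of a symbol of variance $P$ from $s$ of the observations has error variance $P/(1+sP)$. The errors of the two users are independent. So, if $X_k(t)$ has variance $P_k$, slot $t$ contributes on average at most
\[
\E\log\Big(1+\frac{|H_{11}|^2P_1}{1+sP_1}+\frac{|H_{12}|^2P_2}{1+(u\wedge N_{12})P_2}\Big).
\]
This is concave and increasing in $(P_1,P_2)$, so the power constraints give the claim.

Averaging \eqref{genie} over the states proves \eqref{region} for $k=1$. The case $k=2$ is symmetric and uses the same $\alpha$.
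\end{proof}

\subsection{Optimality of Outer Bounds}

We now identify fading processes whose time slots can be arranged into the arrays of Section~\ref{S3} by transmitters that never see the states.

\subsubsection{Cascade Fading}

A \emph{rotation} is a process $\theta(t)=\theta(0)+t\omega \pmod 1$ on a finite-dimensional torus, with $\theta(0)$ uniform. Dimension zero is allowed. Several rotations are \emph{incommensurate} if their initial phases are independent, and 1 and all entries of their frequency vectors are rationally independent. Such rotations are jointly stationary and ergodic. The frequencies are part of the fading law, while the initial phases are unknown to the transmitters.

\begin{definition}
The fading is a \emph{cascade} if there are incommensurate rotations $\theta_{k,l}$, $k\in\{1,2\}$, $l\in[q+1]$, and measurable sets $E_{k,l}$, $l\in[q]$, with two properties. First, for $l\in[q]$, $N_{kk'}(t)\ge l$ if and only if $\theta_{k,i}(t)\in E_{k,i}$ for all $i\le l$. Second, $G_k(t)$ is a fixed measurable function of $N_{kk'}(t)$ and $\theta_{k,q+1}(t)$.
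\end{definition}

\begin{theorem}\label{main}
For every $\mu_1,\mu_2$ there is a cascade with these distributions, and every cascade attains $\cR(\mu_1,\mu_2)$. Hence the union of the capacity regions over all stationary ergodic fading with distributions $\mu_1,\mu_2$ equals $\cR$ in the layered erasure model. In the Gaussian model it is within one bit per user of $\cR$.
\end{theorem}

\begin{proof}
For existence, use circles and let $E_{k,l}$ be an arc of length $p_{k,l}$, as in \eqref{coin}. Use $\theta_{k,q+1}$ to generate the conditional law of $G_k$ given $N_{kk'}$.

Now take any cascade. Combine its rotations into one, on a torus $\mathbb{T}$ of dimension $d$ with frequency $\omega$, and write $G_k(t)=\Gamma_k(\theta+t\omega)$ with $\theta$ uniform. Fix an input on $\Omega$. For $z=(z_x)_{x\in\Omega}\in\mathbb{T}^\Omega$, let
\[
\Phi_k(z)=\E_\theta\,\iota_k\big((\Gamma_k(\theta+z_x))_{x\in\Omega}\big).
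\]
A common translation of all $z_x$ leaves $\Phi_k$ unchanged. Translation of a measurable function is continuous in measure, so weak continuity shows that $\Phi_k$ is continuous.

We claim that $(\Phi_1(z),\Phi_2(z))/n\in\cC$ for every $z$. Split $\mathbb{T}$ into $M^d$ cubes of side $1/M$, and round each $z_x$ down to a grid point $z'_x$. By Weyl's theorem \cite{EW}, each cube contains $t\omega$ for $(1+o(1))T/M^d$ of the slots $t\in[T]$. For each cube $c$, form $L$ groups of slots $(t_x)_{x\in\Omega}$ with $t_x\omega\in c+z'_x$. Every cube has to supply exactly $nL$ slots. So, for a suitable $L=(1-o(1))T/(nM^d)$, the groups can be chosen disjoint, and they cover all but $o(T)$ slots.

For each group, $(t_x\omega)_x$ is within $1/M$, in every coordinate, of a common translate of $z$. Use an independent copy of the input on each group. The group contributes $\Phi_k((t_x\omega)_x)$ to the mutual information of user $k$. Letting $T\to\infty$ and then $M\to\infty$ in Lemma~\ref{multi} proves the claim.

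Finally, choose $z$ at random. For $l\le q$, draw its $(k,l)$ component uniformly, once for each $l$-block of user $k'$. Draw its $(k,q+1)$ component uniformly, once for each $x$. All draws are independent. Then $(\theta+z_x)_x$ has the same law as $z$, and $(\Gamma_k(z_x))_x$ is array fading. Since $\cC$ is closed and convex, it contains $\E_z(\Phi_1(z),\Phi_2(z))/n$, which is the pair $(\E\iota_1,\E\iota_2)/n$ under array fading. By Theorem~\ref{array}, the cascade attains $\cR$. Theorem~\ref{outer} gives the statements about the union.
\end{proof}

\begin{remark}
A non-fading channel is a cascade. In this case $\cR$ is the region of \cite{BT}, or a one-bit approximation as in \cite{ETW}.
\end{remark}

\begin{remark}
In the layered erasure model, finite memory suffices to approach $\cR$. Replace each state process of a cascade by its Markov approximation of order $T$. This process is ergodic and has the same law on $T$ consecutive slots. By Lemma~\ref{multi}, its capacity region tends to $\cR$ as $T\to\infty$.
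\end{remark}

\subsubsection{Bursty Interference}

We call the interference \emph{bursty} if the four links are independent processes and each cross link takes at most two values. The direct links may have any distributions. Here the cascade structure requires no special design.

\begin{theorem}\label{bursty}
Let the interference be bursty, in either model, and fix the single-use distributions of the four links.

i) If the links are measurable functions of four incommensurate rotations, one for each link, then the fading attains $\cR$.

ii) Give the set of quadruples of stationary link laws with these distributions the weak topology. The quadruples for which $G_1$ and $G_2$ are ergodic and the fading attains $\cR$ form a dense $G_\delta$ set.
\end{theorem}

\begin{proof}
i) Suppose $N_{kk'}$ takes two values $n_0<n_1$. It then determines the cross link. Use the rotation of the cross link as $\theta_{k,n_0+1}$ and that of the direct link as $\theta_{k,q+1}$. At the other levels use tori of dimension zero, with $E_{k,l}$ full for $l\le n_1$ and empty for $l>n_1$. If $N_{kk'}$ is constant, place both rotations in $\theta_{k,q+1}$. In either case the fading is a cascade.

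ii) Ergodicity is a $G_\delta$ condition. It says that, for each of countably many bounded continuous functions of finitely many states, the variances of the time averages have infimum zero. By Lemma~\ref{multi}, an ergodic fading attains $\cR$ if and only if the following holds for every $(R_1,R_2)$ in a countable dense subset of $\cR$ and every integer $i\ge1$: some input has $\E\iota_k/T>R_k-\delta_k-1/i$ for $k=1,2$. By weak continuity, each of these conditions is open.

For density, take a stationary law for one link and an irrational rotation of the circle. By Rokhlin's lemma \cite{EW}, for any $L$ and $\epsilon>0$ there is a set whose first $L$ images are disjoint and cover measure at least $1-\epsilon$. Label the points of this set with words of length $L$, distributed as $L$ consecutive values of the link. Label the $i$th image of each point with the $i$th letter of its word. Label the rest of the circle according to the single-use distribution. The resulting process has exactly the required single-use distribution. Its law on $T$ slots is within $\epsilon+T/L$ of the given one in total variation. Do this for the four links with incommensurate rotations, and apply i).
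\end{proof}

\subsubsection{One-sided IFC}

For a one-sided IFC with bursty interference, a difference in time scales is enough. The next result covers, for example, a slow two-state Markov cross link.

\begin{theorem}\label{slow}
Consider a one-sided IFC with bursty interference and i.i.d.\ direct links, in either model, and fix $\mu_1,\mu_2$. Let $\eta$ be the probability that the cross link changes between two consecutive slots. For every $\epsilon>0$ and all sufficiently small $\eta$, the rates $(R_k-\delta_k-\epsilon)^+$ are achievable for all $(R_1,R_2)\in\cR$.
\end{theorem}

\begin{proof}
It suffices to treat the vertices of $\cR$. For a vertex, fix an input from Theorem~\ref{array} with $m$ large. If $N_{21}$ is constant, array fading is i.i.d.\ and Lemma~\ref{worst} applies. Otherwise $N_{21}$ takes values $n_0<n_1$. Under array fading the direct links are i.i.d. The cross link is constant on each $(n_0+1)$-block of user 1, and is i.i.d.\ across these blocks.

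Let $L$ be the size of such a block. Cut $T$ slots into runs of $L$ consecutive slots, and assign the runs uniformly at random to these blocks in successive arrays. The expected fraction of runs on which the cross link changes is at most $L\eta$. The empirical distribution of the cross link converges to its single-use distribution. So, as $T\to\infty$, the states on an array are within $2n\eta+o(1)$ of array fading in total variation. Apply weak continuity and Lemma~\ref{multi}.
\end{proof}

We next compare $\cR$ with the outer bound of \cite[Theorem~2]{ASCP}. That bound consists of $R_k\le\E N_{kk}$ and an inequality that can be written as
\begin{equation}\label{old}
R_1+R_2\le\E(N_{11}-N_{21})^++\E\max(N_{21},N_{22}).
\end{equation}

\begin{theorem}\label{compare}
Consider the one-sided layered erasure IFC with $N_{11}$ independent of $(N_{21},N_{22})$. Then $\cR$ is contained in the outer bound of \cite{ASCP}. If $q=1$, or if $N_{21}\le N_{22}$ with probability 1, the two regions have the same largest sum rate. In these cases the bound of \cite{ASCP} gives the sum capacity under cascade fading.
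\end{theorem}

\begin{proof}
Let $a_l$, $b_l$ and $c_l$ be the probabilities that $N_{11}$, $N_{21}$ and $N_{21}-N_{22}$ are at least $l$. Since $N_{12}=0$, the $\alpha_{2,l}$ may be taken arbitrarily large. With $\alpha_l=\alpha_{1,l}$, \eqref{region} reduces to
\begin{subequations}\label{oneside}
\begin{align}
R_1&\le\sum_{l\le s}\alpha_l+\E(N_{11}-s)^+,\label{os1}\\
R_2&\le\E N_{22}-\sum_{l>u}(b_l\alpha_l-c_l),\label{os2}
\end{align}
\end{subequations}
for all $s$ and $u$. The choices $s=0$ and $u=q$ give $R_k\le\E N_{kk}$. Averaging \eqref{os1} over $s$ distributed as $N_{21}$, and adding \eqref{os2} with $u=0$, gives \eqref{old}.

Conversely, take $\alpha_l=a_l$. Then \eqref{oneside} allows $R_1=\E N_{11}$ and $R_2=\E N_{22}-\max_u\sum_{l>u}(a_lb_l-c_l)\ge0$. Under either hypothesis the maximum occurs at $u=q$ or at $u=0$. The sum rate is then $\E[N_{11}+N_{22}]$ or the right side of \eqref{old}, respectively.
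\end{proof}

\begin{example}[Binary fading]
Let $q=1$ and let the four links be independent. Each direct link is on with probability $p_d$, and each cross link with probability $p_c$. In \eqref{region}, the choice $s=u=1$ gives $R_k\le\alpha_{k,1}$, and $\alpha_{k,1}=R_k$ is optimal. So $\cR$ is given by
\begin{equation}
R_k\le p_d,\qquad R_k+p_cR_{k'}\le p_d+p_c-p_dp_c,
\end{equation}
for $k=1,2$. By Theorem~\ref{bursty}, this is the capacity region for generic ergodic fading, for all $p_d$ and $p_c$. If $p_d=p_c=p\le1/2$, it is the interference-free square $[0,p]^2$. Under i.i.d.\ fading the sum capacity is only $2p-p^2$ \cite{VMAZ}.
\end{example}

\begin{example}[Unbounded gain from memory]
Consider a one-sided Gaussian IFC with $H_{22}=\sqrt P$ for an integer $P=q$. Let $H_{11}$ and $H_{21}$ each be uniform on $\{0,\sqrt P\}$. If both are i.i.d., then $I(X_1^T;Y_1^T|G_1^T)=I(X_1^T;Y_2^T|X_2^T,G_2^T)$, so the sum capacity is at most $\log(1+2P)$.

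Now take $A_1(s)=\frac12\log(1+s)$ and $\alpha_{2,1}$ large. This shows that $(\frac12,\frac34)\log(1+P)\in\cR$, while $\delta_1=0$ and $\delta_2<\frac12$. By Theorem~\ref{slow}, slowing the cross link sufficiently raises the sum capacity above $\frac54\log(1+P)-\frac12$. Thus an approximation derived for i.i.d.\ fading can be off by an unbounded amount under two-state Markov fading.
\end{example}

\begin{example}[A strictly tighter bound]
Consider a one-sided layered erasure IFC with $q=2$ and independent links. Let $N_{22}=1$, let $N_{21}$ be uniform on $\{0,1,2\}$, and let $N_{11}$ equal 2 with probability $1/3$ and 0 otherwise. The bound of \cite{ASCP} on the sum rate is $5/3$.

Averaging \eqref{os2} over $u=0,1$ and using $R_1\le\alpha_1+\alpha_2$ gives $R_2+R_1/3\le7/6$. Together with $R_1\le2/3$, this gives $R_1+R_2\le29/18$. The choice $\alpha=(1/2,1/6)$ achieves this value. So the largest sum capacity over all ergodic fading is $29/18$, and no memory makes the earlier bound tight.
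\end{example}

\section{Concluding Remarks}\label{S5}

The single-use fading distributions at the two receivers confine the capacity region of an IFC without transmit CSI between two extremes. The smaller is the region for i.i.d.\ fading. We have shown that the larger is the polygon $\cR$, exactly for the layered erasure model and to within one bit per user for the Gaussian model. For the one-sided layered erasure IFC with independent links, both extremes are now explicit, the smaller one by \cite{ZG}. When the interference is bursty, the larger one is the generic case.

Our codes rely on exact knowledge of the fading law and use very long blocks, and we have not studied the cost of relaxing either requirement. Two other questions are left unanswered. One is the capacity region of a given process between the extremes, such as a Markov chain with fixed transition probabilities. The other is the largest region when the dependence between the two receivers is also prescribed. There $\cR$ is still an outer bound, but the cascade, whose receivers are independent, may not be admissible.

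\end{document}
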